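# Error-Tolerant Non-Adaptive Approximate Learning of a Hidden Hypergraph of Any Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden hypergraph with $n$ vertices and $s$ edges of size at most $r$ is to be learned from one batch of edge-detecting queries, of which an adversary falsifies an $\alpha$-fraction. When $r$ is small compared with $s$, exact learning takes about $s^r$ queries and fails once $\alpha$ exceeds about $s^{-r}$. We study what can be learned beyond these limits.

Suppose the edges have to be found only up to $t<r$ vertices, meaning that the positive sets of the output and of the target are within Hausdorff distance $t$. Put $\rho=r/(t+1)$. We give a randomized non-adaptive algorithm for all hypergraphs that asks $O((8s)^{\kappa}r^2\log s\log n)$ queries, tolerates $\alpha=\Omega(\rho^{-2}(8s)^{-\kappa})$, and runs in time polynomial in $n$ and the number of queries. Here $\kappa\le3\rho+3$, and $\kappa=(1+o(1))\rho$ as $\rho\to\infty$. For $t=\lfloor\epsilon r\rfloor$ with fixed $\epsilon$, the algorithm is therefore polynomial for every rank, and its tolerance does not depend on $r$ or $n$. For $n\ge16r^2s^2$ we show that the exponent of $s$ cannot be smaller than $\rho-1$, either in the number of queries or in the tolerance.

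**2012 ACM Subject Classification** Theory of computation → Boolean function learning

**Keywords and phrases** Error Tolerant Algorithm, Hidden Hypergraph, Monotone DNF, Group Testing, Non-Adaptive Learning, Approximate Recovery

## 1 Introduction

In group testing, a few of $n$ items are defective, and a test reports whether a chosen pool contains one of them. Torney [20] replaced the defective items by defective sets, called complexes. There are at most $s$ complexes, each of at most $r$ items, and a pool is positive when it contains an entire complex. A typical example is a collection of reagents in which certain combinations react.

The complexes are the edges of a hidden hypergraph of rank at most $r$, and the tests are edge-detecting queries. They are also the terms of a monotone DNF formula (an $s$-term $r$-MDNF), and the tests are then membership queries. We work with formulas. Since experiments are slow and sometimes wrong, one wants an algorithm that is *non-adaptive*, so that all tests run together, and that survives a fraction $\alpha$ of incorrect answers.

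Exact learning is expensive. For $r<s$, Angluin and Chen [5] proved that even an adaptive algorithm needs about $(2s/r)^{r/2}$ queries, and Abasi et al. [2] came close to this bound. A deterministic non-adaptive algorithm must query a cover free family (CFF), so it needs at least $\binom{s+r-1}{r}$ queries [3, 19]. An almost optimal error-free algorithm appears in [3]. Abasi [1] introduced dense cover free families (DCFF) and obtained a deterministic algorithm with

$$O\left(r^{11}(4s)^{r+7}\log n\right)\text{ queries and }\alpha=\Omega\left(\frac{1}{r^{r+1}\binom{s+r-1}{r}}\right).$$

The same paper shows that the density of a DCFF, which governs $\alpha$, is at most $1/\binom{s+r}{r}$. Bui et al. [8] gave error-tolerant schemes with faster decoding for large $n$.

Thus the number of queries grows exponentially with $r$, and the tolerated fraction of errors shrinks exponentially. Earlier non-adaptive algorithms escape these bounds by restricting the hypergraph. Balkanski et al. [7] assume that it is nearly uniform and of low degree, and in [6, 17] it is random. For ordinary group testing, Cheraghchi [9] instead relaxed the output, and showed that approximate reconstruction permits fewer tests and more adversarial noise. Approximate reconstruction also arises in threshold group testing [10].

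In this paper we relax the output and make no assumption on the hypergraph. We say that $g$ is a **$t$-approximation** of the target $f$ if

- every term of $f$ contains all but at most $t$ variables of some term of $g$, and
- every term of $g$ contains all but at most $t$ variables of some term of $f$.

Equivalently, for *every* pool, $g$ determines within $\pm t$ the least number of items that must be added to make the pool positive. Exact learning is the case $t=0$. The guarantee is informative when the terms have more than $t$ variables.

We show that for this task the exponent $r$ is replaced by

$$\rho\triangleq\frac{r}{t+1}.$$

Our main result, Theorem 12, is a randomized non-adaptive algorithm that finds a $t$-approximation with

$$O\left((8s)^{\kappa}r^2\log s\log n\right)\text{ queries and }\alpha=\Omega\left(\frac{1}{\rho^2(8s)^{\kappa}}\right),$$

in time polynomial in $n$ and the number of queries. The exponent satisfies $\kappa\le3\rho+3$, and $\kappa=\rho+O(\rho^{4/5}\log\rho)$ as $\rho\to\infty$. The errors may be chosen after the queries are seen. If all terms have size $r$, then each term is reported with at most $t$ missing and at most $t$ extra variables.

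For example, 99% of every edge of an $r$-uniform hypergraph can be found in one round and in $poly(s,n)$ time, despite a $1/poly(s)$ fraction of lies, however large $r$ is. We know of no earlier non-adaptive polynomial time algorithm with such a guarantee, even without errors.

Our queries are sampled, and we give no explicit construction. For $t=0$ we do not improve on [1]. With a further factor of $O(rs\log n)$ in the number of queries, one sample works for all targets at once (Corollary 13).

Section 2 fixes the notation. Section 3 gives a simple algorithm that is not efficient, and Section 4 proves the lower bounds. Section 5 contains the main tool, approximate separation. Section 6 uses it to obtain the efficient algorithm.

### 1.1 Optimality of the exponent

Let $\rho>1$ and $n\ge16r^2s^2$. By Theorem 5, every non-adaptive algorithm, even a randomized one with unlimited time, has

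$$\text{at least }\frac18\left(\frac{es}{\rho-1}\right)^{\rho-1}\text{ queries and }\alpha\le8\left(\frac{\rho-1}{es}\right)^{\rho-1}.$$

Suppose also that $\rho\to\infty$ and $\rho=s^{o(1)}$. Then the largest tolerable fraction of errors is

$$s^{-(1+o(1))\,r/(t+1)},$$

and our algorithm attains it. The number of queries is $s^{(1+o(1))r/(t+1)}$, up to the factor $r^2\log n$. Theorem 6 shows that adaptive algorithms also need an exponent linear in $\rho$.

### 1.2 Overview of the algorithm

The algorithms in [1, 3, 7], following ideas such as those in [13], look for a pool $y$ that contains exactly one term, and read this term from queries to subsets of $y$. If $y$ contains several terms, these queries return their intersection, which we call the *core* of $y$.

Separating a given term can be exponentially unlikely. Take a term $M$ of size $r$ and, for each $v\in M$, a term in which $v$ is replaced by a new variable. A pool that keeps each variable with probability $p$ separates $M$ with probability $p^r(1-p)^r\le4^{-r}$. If $p$ is close to $1$, a typical pool that contains $M$ contains most of the other terms too, and its core is a small part of $M$.

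We prove that for every formula and every term $M$, with probability about $s^{-\rho}$ the core of a random pool lies almost inside $M$ and is almost a whole term. The proof deletes variables at random, but refuses any deletion that would make the pool negative. At most $r$ deletions are refused, so the resulting distribution is within a factor $p^{-r}$ of the product distribution.

The cores form a list of candidates. Some are too small, and some are produced by lies. We keep a candidate only if sufficiently many random pools that contain it are positive. This already gives the exponent $3\rho+3$. To reach $(1+o(1))\rho$, we continue the deletions until the remaining terms are nearly disjoint outside their core. An entropy argument shows that such a core passes a much stricter test. Both deletion processes occur only in the analysis.

## 2 Definitions and Preliminary Results

Throughout, $n,s\ge2$ and $0\le t<r\le n$ are integers, so $\rho\ge1$.

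### 2.1 Monotone Boolean Functions

We identify assignments and terms with subsets of $[n]=\{1,\dots,n\}$. An *$s$-term $r$-MDNF* $f$ is given by at most $s$ terms of size at most $r$, and $f(y)=1$ if and only if $y$ contains a term. There are at most $((n+1)^r+1)^s\le n^{2rs}$ such functions. We call $f$ *$r$-uniform* if all its terms have size $r$.

Let $d_f(x)=\min_M|M\setminus x|$, where $M$ ranges over the terms of $f$. If $f$ has no terms, then $d_f=\infty$.

▶ **Definition 1** (Approximation). A monotone DNF $g$ is a *$t$-approximation* of $f$ if $d_g(M)\le t$ for every term $M$ of $f$, and $d_f(K)\le t$ for every term $K$ of $g$.

Since $d_g(x)\le d_g(M)+|M\setminus x|$, this holds if and only if $d_g\le d_f+t$ and $d_f\le d_g+t$ everywhere. That is, $f^{-1}(1)$ and $g^{-1}(1)$ are within Hausdorff distance $t$ in the Hamming metric. In particular, the triangle inequality applies.

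If $f(y)=1$, the **core** $I(y)$ is the intersection of all terms contained in $y$. Deleting a variable outside $I(y)$ leaves $f$ equal to $1$, and can only enlarge the core.

### 2.2 α-Error Tolerant Approximate Learning

We use the liar teacher of [1]. The learner knows $n,s,r,t$ and submits a list of $Q$ queries. The teacher sees the list and returns the values of $f$, at most $\alpha Q$ of which are incorrect. The learner *$t$-learns* $f$ if it outputs a $t$-approximation of $f$. The output may have more than $s$ terms. In time bounds, tossing a biased coin and comparing two real numbers are elementary steps.

### 2.3 Random Assignments and Codes

We write $z\sim\mu_p$ when $z$ contains each variable independently with probability $p$. For fixed $f$ and $p$, let

$$F(K)\triangleq\Pr_{z\sim\mu_p}[f(z\cup K)=1].$$

▶ **Lemma 2.** *For all $K,K'\subseteq[n]$:*

1. $p^{d_f(K)}\le F(K)\le s\,p^{d_f(K)}$.
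2. $F(K)\ge p^{|K'\setminus K|}F(K')$.
3. $\Pr_{z\sim\mu_p}[K\subseteq z\text{ and }f(z)=1]=p^{|K|}F(K)$.

**Proof.** A term $M$ lies in $z\cup K$ with probability $p^{|M\setminus K|}$, which gives 1. The events $K'\setminus K\subseteq z$ and $f(z\cup K')=1$ are independent, and together they imply $f(z\cup K)=1$. This gives 2. Conditioning on $K\subseteq z$ gives 3. ◀

We use the Chernoff bound for a sum $X$ of independent indicators in two forms. If $E[X]\ge m$, then $\Pr[X\le(1-\epsilon)m]\le e^{-\epsilon^2m/2}$. If $E[X]\le m$, then $\Pr[X\ge2m]\le e^{-m/3}$.

We also need the following case of the Porat–Rothschild construction of codes on the Gilbert–Varshamov bound.

▶ **Lemma 3** ([18]). *In $poly(n)$ time one can construct $n$ words of length $\ell=O(r\log n)$ over an alphabet of size $q\le32r$, any two of which agree in at most $\ell/(8r)$ positions.*

By repeating each word if necessary, we assume $\ell\ge\ln n$.

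## 3 Direct Usage of Random Queries: An Inefficient Algorithm

If time is ignored, the exponent $\rho$ is easy to obtain.

▶ **Theorem 4.** *Let $D=\rho^\rho s^s/(\rho+s)^{\rho+s}$. There is a list of $O(rs\log n/D)$ queries from which every $s$-term $r$-MDNF can be $t$-learned whenever $\alpha<D/4$.*

**Proof.** Let $p^{t+1}=u=\rho/(\rho+s)$. Consider two $s$-term $r$-MDNFs $f,g$ that are not $t$-approximations of each other. Say $d_g(M)\ge t+1$ for a term $M$ of $f$.

A set $z\sim\mu_p$ contains $M$ with probability at least $u^\rho$. Given this, each term of $g$ is absent with probability at least $1-u$. Decreasing events are positively correlated under a product measure [11], so $\Pr[f(z)\ne g(z)]\ge u^\rho(1-u)^s=D$.

Draw $Q=\lceil40rs\ln n/D\rceil$ queries from $\mu_p$. With probability at least $1-n^{4rs}e^{-DQ/8}>0$, every such pair differs on more than $DQ/2$ queries. Output an $s$-term $r$-MDNF that agrees with the largest number of answers. It differs from the target on at most $2\alpha Q<DQ/2$ queries, so it is a $t$-approximation. ◀

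For $t=0$, $D$ is the probability that underlies the second DCFF construction in [1]. For fixed $\rho$ we have $D=\Theta(s^{-\rho})$. The decoder above is an exhaustive search, and even examining one term at a time would take about $n^r$ steps. Sections 5 and 6 remove this cost.

## 4 Lower Bounds

▶ **Theorem 5.** *Let $\rho>1$, $n\ge16r^2s^2$ and $\Delta=\left(\frac{\rho-1}{es}\right)^{\rho-1}$. Suppose a randomized non-adaptive algorithm with $Q$ queries $t$-learns every $r$-uniform $s$-term MDNF with probability at least $1/2$, against every teacher that falsifies at most $\alpha Q$ answers, where $\alpha\ge0$. Then $Q\ge1/(8\Delta)$ and $\alpha\le8\Delta$.*

**Proof.** Using independent uniform elements of $[n]$, form a set $C$ from $r-t-1$ draws and sets $P_1,\dots,P_s,P'_1,\dots,P'_s$ from $t+1$ draws each. Let $f$ have the terms $C\cup P_i$, and let $f'$ have the terms $C\cup P'_i$. There are at most $2rs$ draws, so they are all distinct with probability at least $1-2r^2s^2/n\ge7/8$.

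For a query $x$, put $u=(|x|/n)^{t+1}$. Then

$$\Pr[f(x)\ne f'(x)]\le2u^{\rho-1}(1-u)^s\le2u^{\rho-1}e^{-su}\le2\Delta.$$

Hence the number $X$ of queries on which $f$ and $f'$ differ satisfies $E[X]\le2\Delta Q$. The target is $f$. The teacher answers according to $f'$ if $X\le\alpha Q$, and truthfully otherwise.

Let $g$ be the output on the answers of $f'$. It is independent of $P_1,\dots,P_s$. Suppose the draws are distinct and $g$ is a $t$-approximation of $f$. Then the smallest term $K$ of $g$, with ties broken in a fixed way, has size at most $r+t<2r$. Since $d_f(K)\le t$, it meets some $P_i$. This has probability at most $2r\cdot s(t+1)/n\le1/8$.

The algorithm succeeds with probability at least $1/2$ given that the draws are distinct. Therefore

$$\Pr[X>\alpha Q]\ge\frac12\cdot\frac78-\frac18>\frac14.$$

When $X>\alpha Q$ we have $X\ge\max(1,\alpha Q)$. Thus $2\Delta Q\ge\max(1,\alpha Q)/4$, and both bounds follow. ◀

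The next bound is the construction of Angluin and Chen [5], with each vertex replaced by a block of variables.

▶ **Theorem 6.** *Let $h=\lfloor r/(2t+1)\rfloor\ge2$. Let $m\ge2$ be an integer with $h\binom m2<s$ and $hm(2t+1)\le n$. A randomized adaptive algorithm that $t$-learns every $s$-term $r$-MDNF from correct answers, with probability at least $3/4$, asks at least $m^h/2$ queries in the worst case.*

**Proof.** Take disjoint blocks $V_{i,j}$ of size $2t+1$, for $i\in[h]$ and $j\in[m]$. Let $f_0$ have the terms $V_{i,j}\cup V_{i,j'}$ with $j\ne j'$. For $c\in[m]^h$, obtain $f_c$ by adding the term $M_c=\bigcup_iV_{i,c_i}$. Since $d_{f_0}(M_c)=2t+1$, no function is a $t$-approximation of both $f_0$ and $f_c$.

A query on which $f_0$ and $f_c$ differ contains exactly one whole block for each $i$, so it determines $c$. Run an algorithm with $Q$ queries on $f_0$ and on $f_c$, with the same coins and a uniform $c$. The runs differ with probability at most $Q/m^h$. With probability at least $1/2$ both runs succeed, and then they must differ. ◀

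For fixed $h$ and sufficiently large $n$, this bound is $\Omega(s^{h/2})$, and $h\ge\lfloor\rho/2\rfloor$.

## 5 Approximate Separation

In this section we fix an $s$-term $r$-MDNF $f$, a term $M$ of $f$, and a real number $\tau>0$. Put

$$L=\ln(8s),\qquad T=L/\tau,\qquad p=e^{-T}.$$

Then $p^\tau=1/(8s)$ and $1-p\le T$.

▶ **Definition 7** (Approximate separation). An assignment $y$ with $f(y)=1$ **$\gamma$-separates** $M$ if

- (S1) every term $M'\subseteq y$ satisfies $|M'\setminus(I(y)\cap M)|<\tau$, and
- (S2) $F(I(y))\ge p^{\gamma\tau}$.

The assignment $y$ need not contain $M$. A smaller $\gamma$ makes the core easier to recognize. Table 1 lists the two bounds that we prove.

**Table 1** Probability that $y\sim\mu_p$ $\gamma$-separates a given term.

| Process | $\gamma$ | Lower bound |
|---|---|---|
| I | $1$ | $\frac78\,p^r$ |
| II (any integer $k\ge3$) | $6/k$ | $p^r(8s)^{-17k^4\ln k}$ |

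Both processes maintain a set $y$ with $f(y)=1$ and use one operation. To **visit** a variable $v\in y$ means the following.

- If $v\in I(y)$, then $v$ is *forced* and stays in $y$.
- Otherwise $v$ is *tossed*. A fresh coin keeps it with probability $p$ and deletes it with probability $1-p$.

A visit preserves $f(y)=1$, and the core never shrinks.

Let $E_1$ be the event that, at all times, every term contained in the current $y$ has received fewer than $\tau$ tosses in total on its variables. If a term violates this, then the first $\lceil\tau\rceil$ tosses on its variables all came out "keep". Each toss does so with probability $p$ given the past. Hence, for any rule that chooses the next visit from the past,

$$\Pr[E_1]\ge1-sp^\tau=7/8.\tag{1}$$

### 5.1 First Process

Draw $z\sim\mu_p$. Start from $y=[n]$ and visit every variable once, in a fixed order in which the variables of $M$ come last. A tossed variable $v$ is kept if and only if $v\in z$. Let $y_0$ be the result and let $U$ be the set of forced variables. Then $y_0=z\cup U$.

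The counting of forced variables below is in the spirit of Paturi, Pudlák and Zane [16]. The set $U$ resembles the fragments used in [4, 15].

▶ **Theorem 8.** *A set $y\sim\mu_p$ $1$-separates $M$ with probability at least $\frac78p^r$.*

**Proof.** While the variables outside $M$ are visited, we have $M\subseteq y$ and so $I(y)\subseteq M$. None of these variables is forced. A forced variable remains in the core, and therefore

$$U\subseteq I(y_0)\cap M.\tag{2}$$

The result $y_0$ determines the whole run, including $U$. The probability of this run has a factor $p$ for each variable of $y_0\setminus U$ and a factor $1-p$ for each variable outside $y_0$. Since $|U|\le r$, every set $y$ satisfies

$$\Pr[y_0=y]\le p^{-r}\mu_p(y).\tag{3}$$

Every variable outside $U$ was tossed. Hence, under $E_1$,

$$|M'\setminus U|<\tau\quad\text{for every term }M'\subseteq y_0.\tag{4}$$

By (2) and (4), $y_0$ satisfies (S1). Also $d_f(I(y_0))<\tau$, so Lemma 2 gives (S2) with $\gamma=1$. By (1), $y_0$ $1$-separates $M$ with probability at least $7/8$. Summing (3) over the sets that $1$-separate $M$ finishes the proof. ◀

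### 5.2 Nearly Disjoint Terms

To improve (S2), we show that if $z\cup B$ has even a small chance of containing many terms that are nearly disjoint outside $B$, then $F(B)$ is large.

Consider a list of $J$ terms, with repetitions allowed. Let $\varphi(v)$ be the fraction of the terms in the list that contain $v$. The **overlap** of the list outside $B$ is $\sum_{v\notin B}\varphi(v)^2$. It equals the average of $|(M'\cap M'')\setminus B|$ over all $J^2$ ordered pairs from the list.

The proof uses the sequential coupling method of Marton [14].

▶ **Lemma 9.** *Let $B\subseteq[n]$, and let $G$ be a family of assignments with $\mu_p(G)\ge e^{-\Lambda}$. Suppose that for every $z\in G$ there is a nonempty list of terms contained in $z\cup B$ whose overlap outside $B$ is at most $\sigma$. Then $F(B)\ge\exp(-\sqrt{3T\sigma\Lambda})$.*

**Proof.** Let $H(\pi)=\pi\ln\frac\pi p+(1-\pi)\ln\frac{1-\pi}{1-p}$. We first show that

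$$\pi\ln^2(\pi/p)\le3T\,H(\pi)\qquad\text{for }p\le\pi\le1.\tag{5}$$

Both sides vanish at $\pi=p$. Put $u=\ln(\pi/p)\in[0,T]$. We have $H'(\pi)=\ln\frac{\pi}{1-\pi}-\ln\frac p{1-p}$. As a function of $u$, this has derivative $1/(1-\pi)\ge1/(1-p)$, so $H'(\pi)\ge u/(1-p)$. The derivative of the left side of (5) with respect to $\pi$ is

$$u(u+2)\le(T+2)(1-p)H'(\pi)\le3T\,H'(\pi),$$

because $1-p\le\min(1,T)$. This proves (5).

Now draw $z$ from $\mu_p$ conditioned on $G$. Define

$$\pi_v=\Pr\big[v\in z\ \big|\ z\cap[v-1]\big],\qquad u_v=\max\{0,\ln(\pi_v/p)\}.$$

The chain rule for relative entropy gives $E\sum_vH(\pi_v)=\ln(1/\mu_p(G))\le\Lambda$. Since $u_v$ depends only on $z\cap[v-1]$, inequality (5) yields

$$E\sum_{v\in z}u_v^2=E\sum_v\pi_vu_v^2\le3T\Lambda.\tag{6}$$

Given $z$, form $z'$ by keeping each $v\in z$ independently with probability $e^{-u_v}$. Conditioned on $z\cap[v-1]$ and $z'\cap[v-1]$, the variable $v$ belongs to $z'$ with probability $\pi_ve^{-u_v}\le p$. So $z'$ can be coupled, one variable at a time, with a superset that has distribution $\mu_p$. As $f$ is monotone, $F(B)\ge\Pr[f(z'\cup B)=1]$.

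Fix a list for each $z\in G$, and let $\varphi_z$ be its frequencies. Given $z$, a term $M'$ of the list lies in $z'\cup B$ with probability $\exp(-\sum_{v\in M'\setminus B}u_v)$. Averaging over the list and over $z$, Jensen's inequality gives

$$F(B)\ge\exp\Big(-E\sum_{v\in z\setminus B}\varphi_z(v)u_v\Big).$$

By the Cauchy–Schwarz inequality and (6), the expectation is at most $\sqrt{\sigma\cdot3T\Lambda}$. ◀

### 5.3 Second Process

Let $k\ge3$ be an integer, and put $J=k^2$ and $m=J^2$. Run the first process, and then perform $m$ further steps. In step $j$, let $M_j$ be the first term contained in $y_{j-1}$, in some fixed order of the terms, and visit each variable of $M_j$ once. Call the result $y_j$. These steps use a table of independent coins, one for each pair in $[m]\times[n]$, independent of $z$.

Write $K_j=I(y_j)$. Then $U\subseteq K_0\subseteq K_1\subseteq\dots\subseteq K_m$.

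▶ **Theorem 10.** *For every integer $k\ge3$, a set $y\sim\mu_p$ $(6/k)$-separates $M$ with probability at least $p^r(8s)^{-17k^4\ln k}$.*

**Proof.** We first show that the process often passes through a separating set. We then compare the distribution of this set with $\mu_p$.

*Three events.* Let $E_1$ refer to the whole process, including the first part.

For each set $B$ that is the intersection of two terms, possibly equal, let $G_B$ be the family of all assignments $x$ such that $x\cup B$ contains a list of $J$ terms with overlap at most $4\tau/J$ outside $B$. Call $B$ *rare* if $\mu_p(G_B)<1/(8s^2)$. Let $E_2$ be the event that $z\notin G_B$ for every rare $B$. There are at most $s^2$ sets $B$, so $\Pr[E_2]\ge7/8$.

Let $E_3$ be the event that the first $\lfloor m\tau\rfloor$ tosses made in steps $1,\dots,m$ cause at most $4mL$ deletions. The expected number of these deletions is at most $m\tau(1-p)\le mL$, so $\Pr[E_3]\ge3/4$.

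All three events hold with probability at least $1/2$. Assume that they do. By (4), each step makes fewer than $\tau$ tosses, so $|y_0\setminus y_m|\le4mL$.

*A separating set.* The core $K_m$ lies in a term, so (4) gives $|K_m\setminus K_0|<\tau$. Hence some $w\in\{0,J,\dots,(J-1)J\}$ satisfies

$$|K_{w+J}\setminus K_w|<\tau/J.\tag{7}$$

For $i<j$, each variable of $(M_i\cap M_j)\setminus K_i$ was tossed in step $i$. Since $M_j\subseteq y_{j-1}$, the event $E_1$ gives

$$\sum_{i<j}|(M_i\cap M_j)\setminus K_i|<\tau\qquad\text{for every }j.\tag{8}$$

Consider the list $M_{w+1},\dots,M_{w+J}$. All its terms lie in $y_w$, so they contain $K_w$. We sum over ordered pairs from this list, using (4) when $i=j$, and (7) and (8) otherwise:

$$\sum_{i,j}|(M_i\cap M_j)\setminus K_w|\le J\tau+2J\tau+J(J-1)\frac\tau J\le4J\tau.$$

So the list has overlap at most $4\tau/J$ outside $K_w$.

By (8) with $j=w+J$, some $i$ with $w<i<w+J$ has $|(M_i\cap M_{w+J})\setminus K_i|<\tau/(J-1)$. Put $B=M_i\cap M_{w+J}$. Then $K_w\subseteq B$, and by (7),

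$$|B\setminus K_w|<3\tau/J.$$

The terms of the list lie in $y_0=z\cup U\subseteq z\cup B$, so $z\in G_B$. By $E_2$, the set $B$ is not rare. Apply Lemma 9 to the family $G_B$, with $\sigma=4\tau/J$ and $\Lambda=2L\ge\ln(8s^2)$. It gives $F(B)\ge e^{-\sqrt{24}\,L/k}$. By Lemma 2,

$$F(K_w)\ge e^{-3L/k^2}F(B)\ge e^{-6L/k}=p^{6\tau/k}.$$

Thus $y_w$ satisfies (S2) with $\gamma=6/k$. It satisfies (S1) by (2) and (4).

There are only $J$ possible values of $w$. Consequently, for one fixed $w$,

$$\Pr\big[\,y_w\ (6/k)\text{-separates }M\text{ and }|y_0\setminus y_w|\le4mL\,\big]\ge\frac1{2J}.\tag{9}$$

*Comparison with $\mu_p$.* Fix a set $y$ and one of the at most $s^m$ possible sequences $M_1,\dots,M_w$. These terms lie in $y_0$ and contain every variable deleted in steps $1,\dots,w$. So if the process follows this sequence and $y_w=y$, then $y_0=y\cup X$, where

$$X=(M_1\cup\dots\cup M_w)\setminus y.$$

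Moreover, each variable of $X$ has a "delete" among its $m$ coins in the table. By (3) and independence, these two requirements hold with probability at most

$$p^{-r}\mu_p(y)\Big(\frac p{1-p}\Big)^{|X|}\big(m(1-p)\big)^{|X|}\le p^{-r}\mu_p(y)\,m^{|X|}.$$

It follows that

$$\Pr\big[y_w=y\text{ and }|y_0\setminus y|\le4mL\big]\le s^m\,m^{4mL}\,p^{-r}\mu_p(y).$$

Sum this over the sets $y$ that $(6/k)$-separate $M$, and use (9). Since $2Js^m\le(8s)^m$ and $m=k^4$, these sets have measure at least

$$p^r(8s)^{-m(1+4\ln m)}\ge p^r(8s)^{-17k^4\ln k}.$$

◀

## 6 Efficient α-Error Tolerant Algorithm

As in [1, 3], we ask bitwise conjunctions of two families of assignments. The first family is random and separates the terms approximately. The second reads the cores. We let it misread a few variables, as in [9], so that the tolerance does not lose a factor of $r$.

Let $c_1,\dots,c_n\in[q]^\ell$ be the words of Lemma 3. Following Kautz and Singleton [12], let $A$ be the list of the $q\ell$ sets

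$$\{v\in[n]:c_v(j)\ne x\},\qquad j\in[\ell],\ x\in[q].$$

Let $A(v)$ consist of the $\ell$ members of $A$ that omit $v$. If $v\notin W$ and $|W|\le r$, then all but at most $\ell/8$ members of $A(v)$ contain $W$.

The *block* of an assignment $y$ is the list of queries $y\cap a$, for $a\in A$. From its answers we compute

$$\hat I(y)=\{v:\text{fewer than }\ell/2\text{ of the queries }y\cap a,\ a\in A(v),\text{ are answered }1\}.$$

▶ **Lemma 11.** *Let $f(y)=1$, and let $0<b\le r$ be real. If the block of $y$ has fewer than $b\ell/4$ incorrect answers, then $|\hat I(y)\,\triangle\,I(y)|<b$.*

**Proof.** If $v\in I(y)$, then $f(y\cap a)=0$ for all $a\in A(v)$. If $v\notin I(y)$, then some term in $y$ avoids $v$, so $f(y\cap a)=1$ for at least $7\ell/8$ members of $A(v)$. In both cases, a misclassified $v$ has at least $3\ell/8$ incorrect answers in $A(v)$.

Suppose $W$ is a set of $\lceil b\rceil\le r$ misclassified variables. For each $v\in W$, at least $3\ell/8-\ell/8=\ell/4$ of its incorrect answers belong to members of $A$ that omit $v$ and contain $W\setminus\{v\}$. These members are different for different $v$. So the block has at least $b\ell/4$ incorrect answers, a contradiction. ◀

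We now choose the parameters. Define

$$\kappa\triangleq\min\Big\{3\rho+3,\ \min_{k\ge3}\Big(\rho+\frac{7\rho}{k}+17k^4\ln k\Big)\Big\},$$

where $k$ ranges over the integers. Taking $k$ near $\rho^{1/5}$ shows that $\kappa=\rho+O(\rho^{4/5}\log\rho)$ as $\rho\to\infty$.

If $\kappa=3\rho+3$, let $\gamma=\delta=1$. Otherwise let $k$ attain the minimum, and let $\gamma=6/k$ and $\delta=1/k$. In both cases put

$$\tau=\frac{t+1}{1+\gamma+\delta},\qquad p=(8s)^{-1/\tau},\qquad\theta=p^{(\gamma+\delta)\tau},\qquad\beta=(8s)^{-\kappa}.$$

The algorithm is given in Figure 1. The parameter $\lambda$ controls its failure probability.

> **Approx-Learn**$(n,s,r,t,\lambda)$
>
> 1) Let $R=\lceil8(\ln(8s)+\lambda)/\beta\rceil$ and $R'=32r\ell R$.
> 2) Draw lists $Y$ and $Z$ of $R$ and $R'$ independent assignments from $\mu_p$.
> 3) Ask the block of every $y\in Y$, and ask every $z\in Z$.
> 4) For every $y\in Y$, compute the candidate $K=\hat I(y)$.
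> 5) Accept $K$ if $|K|\le r+\delta\tau$ and at least $\theta p^{|K|}R'/2$ members of $Z$ contain $K$ and are answered $1$.
> 6) Output the monotone DNF whose terms are the accepted candidates.

**Figure 1** Approximate learning of an $s$-term $r$-MDNF.

We can now prove the main result.

▶ **Theorem 12.** *Let $n,s\ge2$, $0\le t<r\le n$ and $\lambda\ge1$, and put*

$$\alpha=\frac{1}{3072\,\rho^2(8s)^\kappa}.$$

*Approx-Learn is non-adaptive, asks*

$$Q=O\big((8s)^\kappa r^2(\log s+\lambda)\log n\big)$$

*queries, and runs in time $poly(n,Q)$. For every $s$-term $r$-MDNF $f$, the following holds with probability at least $1-e^{-\lambda}$ over the choice of the queries. For every way of falsifying at most $\alpha Q$ answers, the output is a $t$-approximation of $f$. If $f$ is $r$-uniform, then moreover every term $M$ of $f$ has an output term $K$ with $|K\setminus M|\le t$ and $|M\setminus K|\le t$.*

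**Proof.** We have $Q=q\ell R+R'\le64r\ell R$, which gives the number of queries. Each of the $R$ candidates is computed from one block and tested by one scan of $Z$, which gives the time bound.

*The parameters.* Note that $p^r=(8s)^{-(1+\gamma+\delta)\rho}$. We use four facts.

- (P1) For each term, $y\sim\mu_p$ $\gamma$-separates it with probability at least $\beta$. This follows from Theorem 8 in the first case and from Theorem 10 in the second.
- (P2) If $|K|\le r+\delta\tau$, then $\theta p^{|K|}\ge p^r(8s)^{-(\gamma+2\delta)}\ge\beta$.
- (P3) If $d_f(K)\ge t+1$, then Lemma 2 gives $F(K)\le sp^{t+1}=\theta/8$.
- (P4) $1/(3\rho^2)\le\delta\tau/r\le1$. In the first case $\delta\tau/r=1/(3\rho)$. In the second case $\delta\tau/r=1/((k+7)\rho)$, and $17k^4\le2\rho+3\le5\rho$ implies $k+7\le k^4\le\rho$.

By (P4), the number of incorrect answers is at most

$$\alpha Q\le\frac{\beta R\,\delta\tau\ell}{16}<\frac{\beta R'}4.\tag{10}$$

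*The list $Y$.* By (P1) and the Chernoff bound, each term of $f$ is $\gamma$-separated by at least $\beta R/2$ members of $Y$, except with probability at most $se^{-\beta R/8}\le e^{-\lambda}/8$.

*The list $Z$.* For $|K|\le r+\delta\tau$, put $m_K=\theta p^{|K|}R'$. By (P2), $m_K\ge\beta R'$. Let $X_K$ be the number of $z\in Z$ with $K\subseteq z$ and $f(z)=1$. By Lemma 2, $E[X_K]=m_KF(K)/\theta$. We require, for all these $K$, that

$$F(K)\ge\theta\ \Rightarrow\ X_K>\tfrac34m_K,\qquad\quad F(K)\le\theta/8\ \Rightarrow\ X_K<\tfrac14m_K.\tag{11}$$

For one $K$ this fails with probability at most $e^{-\beta R'/32}$. There are at most $(n+1)^{2r}\le n^{4r}$ sets $K$, and $\beta R'/32\ge8r(2+\lambda)\ln n$. So (11) holds for all of them, except with probability at most $e^{-\lambda}/2$.

From now on assume that $Y$ and $Z$ have these properties. They do not depend on the teacher's answers. By (10), the incorrect answers change the count in Step 5 by less than $m_K/4$. Hence a candidate of size at most $r+\delta\tau$ is accepted if $F(K)\ge\theta$, and is rejected if $F(K)\le\theta/8$.

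*Every accepted candidate is close to $f$.* By (P3), each accepted $K$ satisfies $d_f(K)\le t$. In particular, nothing is accepted if $f$ has no terms.

*Every term is found.* Let $M$ be a term of $f$. At least $\beta R/2$ members of $Y$ $\gamma$-separate $M$. By (10), one of them, say $y$, has fewer than $\delta\tau\ell/4$ incorrect answers in its block. Let $K=\hat I(y)$. Lemma 11 gives $|K\triangle I(y)|<\delta\tau$. Therefore $|K|\le r+\delta\tau$, and Lemma 2 and (S2) give

$$F(K)\ge p^{\delta\tau}F(I(y))\ge\theta.$$

So $K$ is accepted. Let $M'$ be any term contained in $y$. Since $I(y)\subseteq M'$, (S1) gives $|I(y)\setminus M|<\tau$. Thus

$$|K\setminus M|<(1+\delta)\tau\le t+1.$$

This proves that the output is a $t$-approximation.

Finally, if $f$ is $r$-uniform, then (S1) gives $|I(y)\cap M|>r-\tau$. Hence $|M\setminus I(y)|<\tau$, and $|M\setminus K|<(1+\delta)\tau\le t+1$. ◀

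▶ **Corollary 13.** *With $\lambda=2rs\ln n+5$, the algorithm asks $O((8s)^\kappa sr^3\log^2n)$ queries. With probability at least $0.99$, the conclusion of Theorem 12 then holds for all $s$-term $r$-MDNFs simultaneously.*

**Proof.** Take a union bound over the at most $n^{2rs}$ targets. ◀

Once these queries are fixed, the algorithm is deterministic, and the adversary may choose the target as well as the errors.

The output has at most $R$ terms. It can be shortened at the price of a factor $3$ in the accuracy.

▶ **Corollary 14.** *From a $t$-approximation $g$ of $f$ with at most $R$ terms, one can compute in polynomial time a $3t$-approximation of $f$ with at most $s(1+\ln R)$ terms.*

**Proof.** For terms $K,K'$ of $g$, say that $K'$ covers $K$ if $|K'\setminus K|\le2t$. For each term $M$ of $f$, choose a term $K_M$ of $g$ with $|K_M\setminus M|\le t$. Every term $K$ of $g$ has some $M$ with $|M\setminus K|\le t$, and then $K_M$ covers $K$. So a cover of size at most $s$ exists, and the greedy set cover algorithm finds one of size at most $s(1+\ln R)$. This cover is a $2t$-approximation of $g$, and hence a $3t$-approximation of $f$. ◀
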